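# Connected Components via Local Contractions: Near-Logarithmic Lower Bounds at Small Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** LocalContraction is a practical MapReduce algorithm for connected components due to Łącki, Mirrokni and Włodarczyk. It ends after $O(\log n)$ phases with high probability, and after very few in experiments. Its known lower bound comes from long paths, which leaves room for a much better guarantee at small diameter.

In this paper we show that there is almost no such room. With probability $1-o(1)$, the algorithm needs $\Omega(\log n/\log\log n)$ phases on certain trees of diameter $O(\log n/\log\log n)$ and on certain dense graphs of constant conductance. The same holds on $G(n,p)$ with $np=\Theta(\log n)$, $np\ge\ln n$, after adding edges that depend on the sample. These bounds persist if every phase ends with the MergeToLarge step, performed as one relabeling of all nodes. Hence the $O(\log\log n)$ bound stated for that variant fails on the class of random graphs for which it was stated.

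We also determine the worst-case expected number of phases of the plain algorithm on connected graphs of diameter at most a fixed $d\ge6$. It is $\Theta(\log\log n)$.

## 1 Introduction

Connected components of very large graphs are often computed by simple contraction rules. In each phase of LocalContraction [9], every vertex draws a random hash and takes as its label the vertex of smallest hash within distance two. Vertices with equal labels are then merged. Łącki, Mirrokni and Włodarczyk proved that $O(\log n)$ phases suffice with high probability, and ran the algorithm on trillions of edges in at most five phases.

Their matching lower bound uses a path, so in terms of the diameter $d$ it is only $\Omega(\log d)$. There are two reasons to hope that LocalContraction is much faster when $d$ is small:

- More involved algorithms take $O(\log d+\log\log n)$ rounds on every graph [3, 6].
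- According to [9, Theorem 5.5], LocalContraction with an extra step, MergeToLarge, takes $O(\log\log n)$ rounds on a class $\mathcal G(n,p)$ of distributions. The class consists of random graphs with additional edges.

In this paper we show that neither small diameter nor membership in this class makes the algorithm fast.

### 1.1 Our contributions

For every large $h$ we construct a tree with at most $h^{16h}$ vertices and diameter at most $2h$ on which LocalContraction takes exactly $h$ phases with probability at least $1-4/h$ (Theorem 4.7). With MergeToLarge it takes at least $h/3$ phases, whatever the thresholds of that step are. So for diameters up to order $\log n/\log\log n$, the algorithm is in the worst case no faster than spreading the minimum label one hop per round. At the top of this range our bound is within a factor $O(\log\log n)$ of the general upper bound.

Next, we show that every graph of small maximum degree can be made hard by adding edges, and that the result has conductance at least $1/9$ (Theorem 5.2). For $\ln n\le np\le n^{o(1)}$ this gives a distribution in $\mathcal G(n,p)$ that requires $\Omega(\log n/\log(np))$ phases with probability $1-o(1)$ (Theorem 5.3). For $np=\Theta(\log n)$ this contradicts [9, Theorem 5.5] as stated. Our added edges depend on the sample, which the definition of the class permits. We claim nothing about $G(n,p)$ itself, or about edges fixed in advance.

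In these results MergeToLarge relabels all nodes once. Its description can also be read as moving only the small nodes. For that reading we prove a weaker bound, $\Omega(\sqrt{\log n/\log\log n})$, for polylogarithmic $np$ and under mild conditions on the thresholds (Theorem 5.4). This also rules out $O(\log\log n)$.

Finally, on connected graphs of diameter $d$ the expected number of phases is $O(d\,2^d\log\log n)$. The plain algorithm can need $\Omega(\log\log n)$ phases already at diameter 6 (Theorem 6.3).

### 1.2 Related work

Andoni et al. [1] gave a massively parallel connectivity algorithm with $O(\log d\cdot\log\log n)$ rounds. Behnezhad et al. [3] improved this to $O(\log d+\log\log n)$, and Coy and Czumaj [6] matched that bound deterministically. For spectral gap $\lambda$, bounds of $O(\log(1/\lambda)+\log\log n)$ are known [2, 7]. On our trees and expanders, LocalContraction is thus exponentially slower than the best algorithms. Bögeholz, Brand and Todor [5] study a similar rule with radius one and prove a logarithmic upper bound.

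The closest lower bounds concern other algorithms and rely on a bad ordering of the vertices. Hash-to-Min [11] can take $\Omega(\log n)$ rounds at diameter $O(\log n)$ [1]. For a random ordering, the same paper obtains $\Omega(\log\log n)$ by taking so many copies that one of them is ordered badly. We borrow this device for Theorem 5.4. Liu and Tarjan [10] give deterministic labeling algorithms that can take $\Omega(\log n)$ steps at constant diameter. They also build hard inputs backwards, one round at a time, as we do in Section 6. We know of no published lower bound for LocalContraction beyond the one for paths. The difficulty is that the ordering is random and is drawn again in every phase.

Adding edges after seeing a random graph is the monotone adversary of Blum and Spencer [4] and Feige and Kilian [8]. Our trees are a variant of binomial trees with large multiplicities.

### 1.3 Organization of the paper

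Section 2 fixes the notation and the algorithm. Section 3 presents the construction and Section 4 follows it through the phases. Section 5 transfers the lower bound to random graphs with added edges. Section 6 treats constant diameter.

## 2 Preliminaries

A vertex *sees* all vertices within distance two, including itself. *Merging* by a labeling creates one node for each class of equally labeled vertices. Two nodes are adjacent if some edge joins their classes. Merging never increases distances.

In a connected graph with root $r$, the *level* of a vertex is its distance from $r$. An induced subgraph $Z$ with root $z$ *hangs from* a vertex $v\notin Z$ if $vz$ is the only edge between $Z$ and the rest of the graph.

### 2.1 The algorithm and the random graph model

**LocalContraction.** A phase gives every vertex $v$ a fresh, independent, uniform hash $\rho(v)\in[0,1]$. Each vertex is labeled with the vertex of smallest hash that it sees, and the graph is merged. The algorithm stops when no edges remain.

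**Selection step.** Suppose that some vertices are *marked* and have distinct *scores*. Each vertex is labeled with the marked vertex of highest score that it sees, or with itself if it sees none. Then the graph is merged.

**MergeToLarge.** This is a selection step at the end of phase $i$, with a threshold $\alpha_i\in\{1,2,\dots\}\cup\{\infty\}$. A node is marked, or *large*, if it was formed in this phase from at least $\alpha_i$ vertices. Its score is the $\alpha_i$-th largest of their hashes. Chains of choices are not followed, so the step takes $O(1)$ rounds, as [9] requires.

The *plain* algorithm has $\alpha_i=\infty$ for all $i$. Unless stated otherwise, "the algorithm" has arbitrary thresholds, each chosen before the hashes of its phase are drawn.

**The class $\mathcal G(n,p)$.** A distribution belongs to this class if it can be coupled with $G(n,p)$ so that, almost surely, it contains every edge of $G(n,p)$ [9, Definition 5.1].

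## 3 Our construction

Throughout Sections 3–5, $h$ is an integer larger than a suitable absolute constant. Put

$$K=h^{16},\qquad M_g=K^{g-1}/h^3\quad(g\ge2).$$

Let $T_0$ be a single vertex. For $1\le t\le h$, the tree $T_t$ consists of a root from which hang one copy of $T_{t-1}$ and, for each $2\le g\le t$, $M_g$ copies of $T_{t-g}$.

A vertex of this tree typically has many more siblings than descendants. It therefore takes its label from a sibling, and each group of siblings becomes one node. Without exceptions, a phase would turn $T_t$ into $T_{t-1}$. But exceptions occur in large numbers, and they can create cycles. So we work with a family of graphs that tolerates them.

**Definition 3.1.** A *tower of height 0* is a single vertex. A *tower of height 1* is a rooted edge, and its non-root vertex is its *main branch*. For $t\in\{0,1\}$ these are $(t,q)$-towers for every $q$.

For $2\le t\le h$ and $q\in(0,1]$, a *$(t,q)$-tower* is a connected rooted graph with a list of disjoint *branches* hanging from its root, such that:

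- **(T1)** for every $k\ge1$, at most $K^{t-k}$ vertices have level $k$ or more;
- **(T2)** at least $K^{t-1}/h^7$ vertices have level 1;
- **(T3)** the list consists of a *main branch*, which is a $(t-1,q)$-tower, and of *side branches*: for each $2\le g\le t-1$, at least $qM_g$ that are $(t-g,q)$-towers.

We call $t$ the *height*. The *members* of a tower are the towers of height at least 2 among the tower itself, its branches, their branches, and so on.

Outside its branches a tower may look arbitrary, subject to (T1) and (T2). Following main branches leads to a vertex of level $t$. By (T1) this vertex is unique and none is deeper.

**Lemma 3.2.** *$T_t$ is a $(t,1)$-tower with at most $K^t$ vertices.*

*Proof.* Let $t\ge2$. Condition (T3) holds by induction, and (T2) holds because the root has $M_t$ leaves.

A vertex of level $t-e$ is reached by a path along which the index of the subtree drops by amounts $g_1,\dots,g_{t-e}\ge1$ with $\sum(g_i-1)\le e$. There are at most $h^{2j}$ such sequences with exactly $j$ entries greater than 1. For $j\ge1$ each describes at most $K^eh^{-3j}$ vertices, and the sequence with $j=0$ describes one.

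So level $t$ has one vertex, and level $t-e$ has at most $1+K^e/(h-1)$. For $e\ge1$, the levels $t-e,\dots,t$ together have at most $e+1+2K^e/(h-1)\le K^e$ vertices. This gives (T1) and the size bound. ∎

## 4 Main properties of the construction

We show that a phase turns a tower into a slightly lower tower. The first lemma lets us discard the branches in which something goes wrong.

**Lemma 4.1.** *Let $X$ be a $(t,q)$-tower with $q\ge1/2$, and attach independent random variables to its vertices. Suppose that each member $Z$ has an event $A_Z$ that depends only on the variables of $Z$ and fails with probability at most $3h^{-3}$. Then, with probability at least $1-4h^{-2}$, we can remove side branches of height at least 2 from the lists so that $X$ becomes a $(t,q-\frac1{2h})$-tower in which $A_Z$ holds for every member $Z$.*

The graph itself is not changed by this operation.

*Proof.* Call towers of height at most 1 *sound*. Call a member $Z$ sound if $A_Z$ holds, its main branch is sound, and for each height at most a $\frac1{2h}$ fraction of its side branches of that height are unsound. We show by induction that a member of height $j$ is unsound with probability at most $4jh^{-3}$.

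The side branches of one height are disjoint, so they are sound independently. There are $N\ge M_2/2=h^{13}/2$ of them, each unsound with probability at most $4h^{-2}\le\frac1{4h}$. By Hoeffding's inequality, more than $\frac N{2h}$ are unsound with probability at most $\exp(-N/(8h^2))\le h^{-4}$. The total failure probability is therefore at most $3h^{-3}+4(j-1)h^{-3}+h\cdot h^{-4}=4jh^{-3}$.

If $X$ is sound, remove all unsound side branches, recursively. ∎

To control MergeToLarge, let $\alpha$ be the threshold of the current phase. For disjoint vertex sets $A$ and $B$ with $|A|\ge|B|$, say that $A$ *outranks* $B$ if either $|B|<\alpha$, or the $\alpha$-th largest hash in $A$ exceeds the $\alpha$-th largest hash in $B$. In that case, if some node contained in $B$ is large, then a node containing $A$ is large too and has a higher score.

**Lemma 4.2.** *$A$ fails to outrank $B$ with probability at most $2|B|/|A|$.*

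*Proof.* Assume $|B|\ge\alpha$. Failure means that $B$ holds at least $\alpha$ of the $2\alpha-1$ largest hashes in $A\cup B$. In expectation it holds at most $2\alpha|B|/|A|$ of them. Apply Markov's inequality. ∎

Given marks and scores, a tower is *dominated* if in every member $Z$ either no vertex is marked, or the root of $Z$ is marked and has the highest score in $Z$.

**Lemma 4.3.** *Let $X$ be a dominated $(t,q)$-tower with $t\ge2$ and $q\ge1/2$. If its root is unmarked, the selection step changes nothing. Otherwise the result $X^*$ is a $(t-2,q)$-tower whose root consists of levels 0, 1 and 2 of $X$.*

*If all vertices are marked, then for each member of $X^*$ there is a member $Z$ of $X$ with the following property: the root of the former contains level 2 of $Z$, and its other nodes consist of vertices of level at least 3 in $Z$.*

*Proof.* If the root $r$ is unmarked, so are all vertices. Otherwise exactly the vertices of level at most 2 are labeled $r$, and they form the new root $r^*$. A vertex of level $k\ge2$ ends up in a node of level at most $k-2$, which gives (T1). For $t=2$ the result is a single node, and for $t=3$ it is an edge. Let $t\ge4$ and proceed by induction.

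Consider a branch $Z$ of height $j\ge2$ with root $z$. Let $Z^\circ$ be its set of vertices at distance at least 2 from $z$. These see only vertices of $Z$, so they get the same labels as in the selection step on $Z$ alone. Every other vertex of $X$ that sees a vertex of $Z$ also sees $r$, and is labeled $r$. Hence the nodes that meet $Z^\circ$ lie inside $Z^\circ$, and all edges leaving $Z^\circ$ lead to $r^*$.

If $z$ is marked, these nodes form a copy of the $(j-2,q)$-tower $Z^*$. The only difference is that its root has lost levels 0 and 1 of $Z$. This copy hangs from $r^*$. If $z$ is unmarked, then $Z$ has no marked vertex and the vertices of $Z^\circ$ stay single. The main branch of the main branch of $Z$ then hangs from $r^*$.

In both cases $Z$ leaves a $(j-2,q)$-tower hanging from $r^*$. The branches of height at least 3 give (T3). The side branches of height 2 give at least $M_{t-2}/2\ge K^{t-3}/h^7$ neighbors of $r^*$, which is (T2). If all vertices are marked, only the first case occurs, and the last assertion follows by induction. ∎

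We turn to the main step of a phase. Define a decreasing sequence by

$$\theta_1=h^{-3},\qquad \theta_t=K^{3/2-t}\quad(t\ge2).$$

A tower of height $t\ge2$ is *regular* if its hashes satisfy the following conditions.

- **(R1)** Its root and the root of its main branch have hashes above $\theta_1$.
- **(R2)** Some vertex of level 1 has hash at most $\theta_t$.
- **(R3)** All hashes at levels at least 2 exceed $\theta_t$, and all hashes at levels at least 1 exceed $\theta_{t+1}$.
- **(R4)** If $t\ge3$, at least $K^{t-2}/h^7$ side branches of height 1 satisfy $\rho(u)\le\theta_1<\rho(z)$, where $z$ is the root of the branch and $u$ is its other vertex.
- **(R5)** Level 1 outranks the set of vertices of level at least 2.

The removals in Lemma 4.1 do not affect these conditions.

**Lemma 4.4.** *A $(t,q)$-tower with $t\ge2$ and $q\ge1/2$ is regular with probability at least $1-3h^{-3}$.*

*Proof.* Condition (R1) fails with probability at most $2h^{-3}$. By (T2), (R2) fails with probability at most $\exp(-\theta_tK^{t-1}/h^7)=e^{-h}$. By (T1), (R3) fails with probability at most $K^{t-2}\theta_t+K^{t-1}\theta_{t+1}=2h^{-8}$.

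The count in (R4) is binomial with mean at least $\frac12M_{t-1}\cdot\frac12h^{-3}=K^{t-2}/(4h^6)$. This is at least $h^{10}/4$ and at least twice the required value. By Chernoff's bound, (R4) fails with probability at most $\exp(-h^{10}/32)$.

By Lemma 4.2, (T1) and (T2), condition (R5) fails with probability at most $2h^7/K=2h^{-9}$. ∎

**Lemma 4.5.** *Let $X$ be a $(t,q)$-tower with $t\ge2$ in which all members are regular. Merging by the labels of LocalContraction yields a $(t-1,q)$-tower $X'$ that is dominated with respect to MergeToLarge.*

*Proof.* We prove by induction that $X'$ is a $(t-1,q)$-tower whose root contains levels 0 and 1 of $X$. We also prove that each member of $X'$ comes from a member $Z$ of $X$, in the sense that its root contains level 1 of $Z$ and its other nodes consist of vertices of level at least 2 in $Z$. Domination then follows from (R5).

Let $r$ be the root and $w$ the vertex of smallest hash in $X$. By (R1)–(R3), $w$ has level 1 and $\rho(w)\le\theta_t$. All vertices of level at most 1 see $w$, so they enter one node $r'$. A vertex of level $k\ge1$ ends up in a node of level at most $k-1$. This gives (T1).

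If $t=2$, the main branch is an edge $zu$, and $u$ is the only vertex of level 2. It sees only $u$, $z$ and $r$, whose hashes exceed $\theta_2$ by (R1) and (R3). So its label is not $w$, and $X'$ is an edge.

Let $t\ge3$. Each vertex $u$ counted in (R4) sees only $u$, $z$ and $r$, and so is its own label. These vertices lie in distinct neighbors of $r'$, which gives (T2).

Now take a branch $Z$ of height $j\ge2$ with root $z$. Let $Z'$ be the result of merging $Z$ alone, with the same hashes. Every hash in $Z$ exceeds $\theta_{j+1}\ge\theta_t$, so $w\notin Z$.

The vertices of $Z-z$ get the same labels in $X$ as in $Z$. Indeed, only the neighbors of $z$ see anything new, namely $r$. They already see a hash of at most $\theta_j$, while $\rho(r)>\theta_1$.

Every other vertex of $X$ that sees a vertex of $Z$ is $r$ or a neighbor of $r$, and is labeled $w$. So no vertex outside $Z-z$ takes a label in $Z$.

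It follows that the nodes meeting $Z-z$ are exactly the nodes of $Z'$, except that $z$ has moved from the root of $Z'$ to $r'$. All neighbors of $z$ in $Z$ lie in the root of $Z'$. Hence a copy of $Z'$ hangs from $r'$, and by induction it is a $(j-1,q)$-tower. These copies give (T3) and the assertion about members. ∎

Put $q_t=\frac{h+t}{2h}$. Then $q_h=1$, $q_{t-1}=q_t-\frac1{2h}$, and $q_t\ge1/2$ for all $t\ge 0$.

**Lemma 4.6.** *On a $(t,q_t)$-tower with $1\le t\le h$, with probability at least $1-4t/h^2$, the algorithm takes at least $t/3$ phases. With the same probability the plain algorithm takes exactly $t$.*

*Proof.* The case $t=1$ is clear. Let $t\ge2$. By Lemmas 4.1, 4.4 and 4.5, with probability at least $1-4h^{-2}$ the first merge yields a dominated $(t-1,q_{t-1})$-tower. Later hashes are fresh, so the claim for the plain algorithm follows by induction.

For arbitrary thresholds the claim is trivial when $t\le3$. When $t\ge4$, Lemma 4.3 shows that MergeToLarge leaves a $(t',q_{t'})$-tower with $t'\in\{t-1,t-3\}$. Induction applies again. ∎

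Together with Lemma 3.2, this proves the following.

**Theorem 4.7.** *For every sufficiently large $h$, the tree $T_h$ has at most $h^{16h}$ vertices and diameter at most $2h$. With probability at least $1-4/h$, plain LocalContraction takes exactly $h$ phases on it. For any thresholds, with probability at least $1-4/h$, LocalContraction with MergeToLarge takes at least $h/3$ phases.*

For a tree with at most $n$ vertices we may take $h=\lfloor\ln n/(16\ln\ln n)\rfloor$.

The implementation in [9] finishes on one machine once the graph is small. This does not avoid the bound. By (T2), a tower of height $t\ge2$ has at least $K^{t-2}$ vertices. So for fixed $\delta>0$ it takes $\Omega(h)$ phases just to get down to $|V(T_h)|^{1-\delta}$ nodes.

## 5 $\Omega(\log n/\log\log n)$ phases in random graphs with added edges

A *blow-up* of a tree $T$ replaces each vertex $x$ by a nonempty *fiber* $V_x$. Two distinct vertices are adjacent if their fibers are equal or correspond to adjacent vertices of $T$. We first show that any graph of small degree lies inside a blow-up of a prescribed small tree.

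Let $\Gamma$ have $n$ vertices and maximum degree at most $\Delta$, and put $D=\Delta+1$. A ball of radius $i$ in $\Gamma$ has at most $D^i$ vertices.

**Lemma 5.1.** *Let $T$ be a rooted tree with levels at most $L$, and let $s(x)\ge1$ be integers with $D^{2L}\sum_xs(x)\le n$. Then some blow-up of $T$ on the vertex set $V(\Gamma)$ contains $\Gamma$ and has the following properties. Each fiber $V_x$ contains $s(x)$ distinguished vertices, called seeds. If $x$ is not the root, then each vertex of $V_x$ is, for some $i\ge0$, at distance $i$ in $\Gamma$ from a seed of a descendant $i$ levels below $x$.*

*Proof.* Greedily choose $\sum_xs(x)$ seeds at pairwise distances greater than $2L$, and give $s(x)$ of them to each $x$. Consider a seed of a vertex $x$ of level $k$. For $0\le i\le k$, put the vertices at distance $i$ from this seed into the fiber of the $i$-th ancestor of $x$. The balls involved are disjoint. Put all remaining vertices into the fiber of the root.

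A vertex outside the root's fiber is at some distance $i<k$ from such a seed. Its neighbors are at distance $i-1$, $i$ or $i+1$ from the same seed. So every edge of $\Gamma$ belongs to the blow-up. ∎

The *conductance* of a graph is the minimum of $e(S,\bar S)/\min(\operatorname{vol}S,\operatorname{vol}\bar S)$ over nonempty proper vertex sets $S$. Here $\operatorname{vol}$ is the sum of degrees and $e(S,\bar S)$ is the number of edges leaving $S$.

**Theorem 5.2.** *Let $h$ be sufficiently large and suppose $(h(\Delta+1))^{21h}\le n$. Every $n$-vertex graph $\Gamma$ of maximum degree at most $\Delta$ has a supergraph $G$ on the same vertices with diameter at most $2h$ and conductance at least $1/9$, such that for any thresholds the algorithm takes at least $(h-1)/3$ phases on $G$ with probability at least $1-4/h$.*

*Proof.* Put $\Lambda=2Dh^4$. For a vertex $x$ of level $k$ in $T_h$, let $\tau(x)$ be the size of its subtree and set $s(x)=\tau(x)\Lambda^{h-k}$. The values $\tau(x)$ on one level sum to at most $K^h$, so

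$$D^{2h}\sum_xs(x)\le 2D^{2h}K^h\Lambda^h\le(hD)^{21h}\le n.$$

Let $G$ be the blow-up of $T_h$ given by Lemma 5.1. Its diameter is at most $2h$.

Let $U_x$ be the union of the fibers of the proper descendants of $x$. Each vertex of $U_x$ is, for some $i\ge1$, within distance $i-1$ of a seed of a descendant $i$ levels below $x$. Therefore

$$|U_x|\le\sum_{i\ge1}\tau(x)\Lambda^{h-k-i}D^{i-1}\le\frac{2s(x)}{\Lambda}\le h^{-4}|V_x|.\tag{1}$$

*The first phase.* A vertex of $V_x$ sees exactly the fibers of the vertices that $x$ sees in $T_h$. So the first merge is a selection step on $T_h$ in which all vertices are marked and $x$ has score $-\min_{v\in V_x}\rho(v)$.

For a member $Z$ of $T_h$ with root $z$, let $A_Z$ be the event that both of the following hold:

1. The smallest hash in $V_z\cup U_z$ lies in $V_z$.
2. The union of the fibers at level 2 of $Z$ outranks the union of the fibers at levels at least 3 of $Z$.

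By (1), the first condition fails with probability at most $h^{-4}$. Summing (1) over level 2 of $Z$ and using Lemma 4.2, the second fails with probability at most $2h^{-4}$. Apply Lemma 4.1, attaching to each $x$ the hashes of $V_x$. With probability at least $1-4h^{-2}$, we may regard $T_h$ as an $(h,q_{h-1})$-tower in which all members satisfy $A_Z$.

By the first condition this tower is dominated, and Lemma 4.3 shows that the merge yields a tower of height $h-2$. By the second condition and the last part of Lemma 4.3, the new tower is dominated with respect to MergeToLarge. So the phase ends with a $(t,q_t)$-tower for some $t\in\{h-2,h-4\}$. Lemma 4.6 gives at least $(h-4)/3$ further phases. The total failure probability is at most $4/h$.

*Conductance.* Let $\hat x$ be the parent of $x$, taking the root to be its own parent. By (1), vertices of $V_x$ have degree at most $3|V_{\hat x}|$. Given a cut, let $S$ be a side that contains at most half of the root's fiber.

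Let $P$ be the number of pairs $(v,u)$ with $v\in S\cap V_x$ and $u\in V_{\hat x}$ for some $x$. Then $\operatorname{vol}S\le3P$. The pairs are of three kinds:

- Those with $u\notin S$ are distinct edges of the cut.
- Those with $u\in S$ and $x$ the root number at most $P/2$.
- The others number at most $\sum_y|U_y|\,|S\cap V_y|\le h^{-4}P$, by (1).

Hence $P\le3e(S,\bar S)$, and so $\operatorname{vol}S\le9e(S,\bar S)$. ∎

Taking $\Gamma$ without edges gives, for every large $n$, a dense $n$-vertex graph of constant conductance that needs $\Omega(\log n/\log\log n)$ phases. Taking $\Gamma$ random gives the next theorem.

**Theorem 5.3.** *Let $\ln n\le np\le n^{o(1)}$. There is a distribution in $\mathcal G(n,p)$ on which, for any thresholds, the algorithm takes $\Omega(\log n/\log(np))$ phases with probability $1-o(1)$.*

*Proof.* Sample $\Gamma$ from $G(n,p)$. By Chernoff's bound, its maximum degree is at most $\Delta=\lfloor8np\rfloor$ with probability $1-o(1)$. Put $h=\lfloor\ln n/(63\ln(np))\rfloor$, which tends to infinity. Since $h(\Delta+1)\le(np)^3$ for large $n$, Theorem 5.2 applies. Output the resulting supergraph, or $\Gamma$ itself if the degree bound fails. The output always contains $\Gamma$. ∎

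The proof of [9, Lemma 5.4] reveals edges in stages and needs the unrevealed edges to be independent of the labels. This is what fails here: the labels follow the fibers, and the fibers were chosen by looking at $\Gamma$.

One may also read MergeToLarge as letting every large node keep its own label, so that only the other nodes choose. The $O(\log\log n)$ bound fails in that case too.

**Theorem 5.4.** *Let $\ln n\le np\le(\log n)^{O(1)}$, let $\alpha_1\le n^{1/4}$, and let $\alpha_i\ge2$ for $i\ge2$. There is a distribution in $\mathcal G(n,p)$ on which this variant takes $\Omega(\sqrt{\log n/\log\log n})$ phases with probability $1-o(1)$.*

*Proof.* Put $L=\lfloor\sqrt{\ln n/\ln\ln n}\rfloor$. Let $T$ consist of $\lceil\sqrt n\rceil$ paths of $L$ vertices hanging from a root, and let $s(x)=\lceil n^{1/4}\rceil$ for all $x$. Sample $\Gamma$ as before. Since $D^{2L}=n^{o(1)}$, Lemma 5.1 gives a blow-up of $T$ containing $\Gamma$.

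In the first phase each fiber stays together. So all nodes are large and MergeToLarge does nothing. A *tail* is a path $v_1,\dots,v_\ell$ of nodes of degree at most 2 in which $v_1$ is a leaf. On each path of $T$, the classes that meet levels 5 and above are intervals of at most five vertices, since labels are minima over a sliding window. Thus the first phase leaves $\lceil\sqrt n\rceil$ disjoint tails, each with between $(L-4)/5$ and $L$ nodes.

Call a tail *lucky* in a phase if $\rho(v_1)>\dots>\rho(v_\ell)$. Then $v_j$ is labeled $v_{j+2}$ for $j\le\ell-2$, and $v_1,\dots,v_{\ell-3}$ stay single. These nodes are not large, so MergeToLarge does not touch $v_1,\dots,v_{\ell-5}$. A lucky tail therefore loses at most five nodes.

In each phase, disjoint tails are lucky independently, each with probability at least $L^{-L}$. Put $k=\lfloor L/50\rfloor$, so that $L^{Lk}\le n^{1/100}$. With probability at least $1-\exp(-n^{0.49})$, some tail is lucky in $k$ consecutive phases. It then still contains an edge. ∎

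## 6 $\Theta(\log\log n)$ phases in graphs of constant diameter

At constant diameter the behavior is different. The upper bound rests on a standard sampling argument, similar to leader selection in [1].

**Lemma 6.1.** *In a graph with at most $n$ vertices, let every vertex of a set $S$ be equal or adjacent to a vertex of a nonempty set $C$. The expected number of distinct labels that LocalContraction gives to $S$ is at most $2\sqrt{|C|n}$.*

*Proof.* Put $\theta=\sqrt{|C|/n}$. In expectation, at most $\theta n$ vertices have hash at most $\theta$. Split $S$ into at most $|C|$ groups, each inside the closed neighborhood of one vertex. The vertices of a group see each other. So a group of size $k$ receives a label of hash above $\theta$ only if all its $k$ hashes exceed $\theta$. In expectation it contributes at most $k(1-\theta)^k\le1/\theta$ such labels. The total is at most $\theta n+|C|/\theta$. ∎

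For the lower bound we undo a phase without increasing the radius.

**Lemma 6.2.** *Let $H$ have $N\ge2$ vertices, all within distance 3 of a vertex $o$. There is a graph $G$ with between $2N$ and $N^{14}$ vertices, all within distance 3 of $o$, that one plain phase turns into a copy of $H$ with probability at least $1-3/N$.*

*Proof.* Fix a breadth-first tree of $H$ rooted at $o$, with levels $k(v)$ and parents $\hat v$. For each $v$, add a vertex $a_v$ adjacent to $v$ and, if $v\ne o$, to $a_{\hat v}$. Attach to $a_v$ a set $L_v$ of $N^{12-3k(v)}$ new leaves. Finally, join $o$ to $a_v$ for every $v$ of level 2. Each $a_v$ is within distance 2 of $o$, so the bounds on radius and size hold.

Fix $v$. Apart from the sets $L_u$ with $k(u)\le k(v)$, there are at most $3N\cdot N^{9-3k(v)}$ vertices. The smallest hash in $L_v$ is below all their hashes with probability at least $1-3N^{-2}$. With probability at least $1-3/N$ this holds for every $v$.

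A vertex sees $L_v$ exactly when it is equal or adjacent to $a_v$. Hence the vertices labeled with the minimum of $L_v$ are $v$, the vertices of $L_v$, and the vertices $a_u$ for the children $u$ of $v$, together with $a_o$ if $v=o$. These classes cover $G$. Each added edge lies inside a class or joins the classes of a parent and its child. So the merged graph is $H$. ∎

**Theorem 6.3.** *On a connected graph with at most $n$ vertices and diameter at most $d$, for any thresholds, the expected number of phases is $O(d\,2^d\log\log n)$. Conversely, for every large $n$ there is a connected graph with at most $n$ vertices and diameter at most 6 on which the plain algorithm takes $\Omega(\log\log n)$ phases with probability $1-O(1/\log n)$.*

*Proof.* Fix a vertex. Let $x_i$ be the expected number of nodes, after $i$ phases, that meet the ball of radius $i$ around it in the input graph. Then $x_0=1$. Lemma 6.1 and Jensen's inequality give $x_i\le2\sqrt{x_{i-1}n}$, because MergeToLarge can only lower the count. Thus $d$ phases leave at most $4n^{1-2^{-d}}$ nodes in expectation.

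The diameter never grows, so the argument can be repeated. By concavity, the expected number $y_k$ of nodes after $kd$ phases satisfies $y_{k+1}\le4y_k^{1-2^{-d}}$. Hence

$$\log_2y_k\le2^{d+1}+(1-2^{-d})^k\log_2n,$$

which is $O(2^d)$ for $k=\lceil2^d\ln\log_2n\rceil$.

We finish with the argument of [5, 9]. In a connected graph with $N\ge2$ nodes, $N/2$ nodes have hash at most $1/2$ in expectation. Each node receives a label of larger hash with probability at most $1/4$. So a phase leaves at most $3N/4$ nodes in expectation. The algorithm therefore survives $j$ more phases with probability at most $(3/4)^jy_k$, which adds $O(2^d)$ phases in expectation.

For the lower bound, start from a star on $N_0=\lceil\ln n\rceil$ vertices. Apply Lemma 6.2 a total of $k$ times, where $k$ is the largest integer with $N_0^{14^k}\le n$. Then $k=\Omega(\log\log n)$. The sizes at least double at each application. So, except with probability at most $6/N_0$, the first $k$ phases undo the applications one by one and leave the star. ∎
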